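\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}

\title{Reconstructing All-to-All Quantum Circuit Layouts from Their Lightcones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the layout of a quantum circuit is determined by its lightcones, that is, by the zero--one matrix recording which inputs reach which outputs. For the random all-to-all $k$-local layered architectures of Kordonowy and Watkins, with $n$ qubits and depth $d$, we locate the threshold for this problem to within $\log_k2$ layers. If $k^d\le(\frac12-\varepsilon)n\ln n$, a polynomial-time algorithm recovers the whole circuit graph with high probability, although almost every entry of the matrix may equal one. Recovery is exact for $k\ge3$. For $k=2$ it is exact up to a local four-gate rewiring that never changes the matrix. If $k^d\ge(1+\varepsilon)n\ln n$, no procedure recovers a constant fraction of even the first layer, and for that layer the constant $1$ is sharp. As a consequence, below the threshold window the layout of a circuit of Haar-random gates can be learned in polynomial time from nonadaptive single-qubit measurements.
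\end{abstract}

\section{Introduction}\label{sec:intro}

The coarsest observation one can make about a quantum process is which inputs influence which outputs. For a circuit with generic gates, this pattern depends only on where the gates are placed. It says nothing directly about the routes along which influence travels, and it becomes uninformative once every input reaches every output. How much of the circuit does it remember before that point?

The question matters because proper learners for logarithmic-depth circuits are usually handed the layout. Fefferman, Ghosh, and Zhan~\cite{FGZ} learn discretized random brickwork circuits from queries, and Arunachalam, Huang, and Sinha~\cite{AHS} learn brickwork circuits from output states. Huang et al.~\cite{Huang} allow an unknown architecture, at constant depth and with an improper output. For all-to-all connectivity the layout is a substantial unknown, containing on the order of $nd\log n$ bits.

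Our starting point is the work of Kordonowy and Watkins~\cite{KW} on random all-to-all circuits with a known layout. They prove that the lightcone structure needed for local inversion disappears within an unspecified constant number of layers of
\[
t(n,k)=\log_kn+\log_k\ln n ,
\]
and they set aside the inference of gate supports as a separate task. Their analysis passes from the layout to its lightcones. We study the inverse map.

\subsection*{Overview of present work and results}

Let $R$ be the $n\times n$ matrix of input--output reachability. For the ensemble of~\cite{KW} and every fixed $k\ge2$, Theorem~\ref{thm:main} establishes three facts, each up to an arbitrarily small constant shift in depth.
\begin{itemize}
\item Below depth $t-\log_k2$, the entire circuit graph can be computed from $R$ in polynomial time. For $k=2$ this holds up to an explicit local rewiring that $R$ cannot detect.
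\item Below depth $t$, the first and last layers can be read off from $R$, with the same proviso.
\item Above depth $t$, every estimator misses almost all gates of the first layer.
\end{itemize}
Thus the lightcones remember the whole circuit graph until about one layer before they saturate. Near the end of the first range, a typical row of $R$ has only about $n^{1/2+\varepsilon}$ zeros.

Since $R$ is measurable in an experiment, we also obtain an efficient layout learner for Haar-random $k$-qubit gates (Corollary~\ref{cor:haar}). It needs no gate list and never inverts a gate. In comparison, the learning guarantee of~\cite{KW} concerns discretized two-qubit gates, and receives the layout, the gate list, and exact inverses.

The algorithm builds the graph one layer at a time. Two gates feed a common gate roughly when their forward lightcones share a $1/k$ fraction of their paths. The difficulty is that $R$ does not contain the lightcones of internal gates. For a late gate, we show that the outputs reached by \emph{all} of its inputs are a good substitute. For an early gate this set can be nearly everything, and we instead extract a weak correlation between the zeros of many rows. Both methods are available at depth just under $\frac12\log_kn$ when the density of zeros is well above $n^{-1/2}$. This is the origin of the constant $\frac12$.

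\subsection*{Connections to gossip and matrix factorization}

In the gossip interpretation of~\cite{KW}, we are told who ends up knowing which secrets and must infer the network of meetings. Fenner, Johnson, and Kambites~\cite{FJK} show that deciding whether a state of knowledge can arise from two-party calls is NP-complete. We solve a related reconstruction problem on average.

Algebraically, $R$ is a Boolean product of sparse random matrices. Arora, Bhaskara, Ge, and Ma~\cite{ABGM} learn random threshold networks layer by layer, using correlations to find nodes with a common hidden neighbor. We borrow this outline. Their main theorem treats polynomial degrees, boundedly many layers, and sparse activity in the hidden layers. Chen, Song, Tao, and Zhang~\cite{CSTZ} recover a single sparse factor $W$ from the Boolean product $WW^{\mathsf T}$, and Neyshabur and Panigrahy~\cite{NP} factor deep products over the reals. These results do not cover a Boolean product of logarithmically many constant-degree factors in which almost every entry is one.

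\subsection*{Paper organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:cycles} describes how short cycles affect lightcones. Section~\ref{sec:algorithm} gives the algorithm and deterministic conditions under which it succeeds. Section~\ref{sec:random} verifies these conditions for random circuits and proves the threshold theorem. Section~\ref{sec:discussion} lists open questions. The appendix proves four probabilistic lemmas.

\section{Preliminaries}\label{sec:prelim}

Fix $k\ge2$ and $0<\varepsilon<\frac12$. Constants may depend on both. The number of qubits $n$ is a sufficiently large multiple of $k$, and $m=n/k$. We write $f\lesssim g$ if $f\le(\ln n)^{O(1)}g$. An event holds \emph{with high probability} if it fails with probability $o(1)$, and \emph{with overwhelming probability} if it fails with probability at most $n^{O(1)}e^{-(\ln n)^2}$. Put
\[
r=\lceil(\ln\ln n)^2\rceil,\qquad \lambda=k^d/n,\qquad p_j=e^{-k^j/n},\qquad p=p_d,\qquad \bar s=\min\{s+r,d\}.
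\]
The number $k^r$ is $n^{o(1)}$ but exceeds every fixed power of $\ln n$.

A \emph{circuit graph} $\Gamma$ of depth $d$ has layers $V_0,\dots,V_{d+1}$. The layers $V_0$ and $V_{d+1}$ consist of $n$ named inputs and $n$ named outputs, each of degree one. Every other layer consists of $m$ gates, each with $k$ in-edges from the preceding layer and $k$ out-edges to the next. Edges are also called wires. As in~\cite{KW}, this graph represents the layout. To recover it is to find it up to the names of its gates. Internal wires carry no qubit names.

We draw time downward and speak of parents, children, ancestors, and descendants. A vertex is its own ancestor and descendant. Paths and cycles are undirected unless stated otherwise. The \emph{lightcone} $L_j(x)$ is the set of ancestors or descendants of $x$ in $V_j$, and $L_j(A)=\bigcup_{x\in A}L_j(x)$. The \emph{lightcone matrix} has $R_{az}=1$ if $z\in L_{d+1}(a)$ and $R_{az}=0$ otherwise.

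The \emph{single-overlap ensemble} of~\cite{KW} draws the gate supports of each layer as a uniform partition of the qubits into $k$-sets, conditioned on no pair of qubits sharing a gate in two consecutive layers. Its circuit graph has no parallel edges.

\section{Lightcones and short cycles}\label{sec:cycles}

One small configuration hides part of its wiring from $R$.

\begin{definition}[Squares and flips]
For $k=2$, a \textbf{square} consists of two gates in one layer with the same two children. Four wires enter it and four leave it. A \textbf{flip} redistributes the entering wires between the two upper gates, or the leaving wires between the two lower gates, two to each. The \textbf{flips of $\Gamma$} are the graphs obtained by any number of these moves, including $\Gamma$. For $k\ge3$, the only flip of $\Gamma$ is $\Gamma$.
\end{definition}

\noindent Every wire entering a square reaches every wire leaving it, so all flips of $\Gamma$ have the same lightcone matrix. Other short cycles can mislead a local test, but we will see that they create no further ambiguity when they are isolated. The next condition is a version of the tangle-free property from the study of random regular graphs~\cite{Bordenave}.

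\begin{definition}
A circuit graph is \textbf{untangled} if it has no parallel edges and each connected subgraph with at most $r^3$ edges contains at most one cycle. A path is \textbf{short} if its length is at most $r^2$.
\end{definition}

\noindent We use two properties of untangled graphs repeatedly.
\begin{itemize}
\item[(U1)] Two vertices are joined by at most two short paths.
\item[(U2)] At a distance of $i\le r$ layers, the lightcone of a gate has at least $(1-k^{-2})k^i$ vertices. In the forward direction it has at least $(1-k^{-3})k^i$ vertices, unless two children of the gate share a child.
\end{itemize}
For (U1), the union of three such paths would contain two cycles. For (U2), take a spanning tree of the cone made of directed paths. Two edges outside this tree would give two cycles in a connected subgraph with at most $4r$ edges. A single such edge, ending at distance $j\ge2$, costs $k^{i-j}$ vertices.

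\begin{definition}
Let $u\in V_s$ be a gate and put $s_0=\max\{1,s-r\}$. A gate in layer $s$ or later is \textbf{related to $u$} if it shares an ancestor with $u$ in $V_{s_0}$. Distinct gates $u,v\in V_s$ form a \textbf{clean pair} if no in-edge of $u$ or $v$ lies on a cycle, or on a path from $u$ to $v$, of length at most $7r$.
\end{definition}

\begin{lemma}[Private ancestors]\label{lem:private}
Let $\Gamma$ be untangled, and let the gates $x,x'\in V_s$ have different sets of parents. Then $x$ has an ancestor gate $u$, at most two layers above it, to which $x'$ is not related.
\end{lemma}
\begin{proof}
If $s=1$, take $u=x$. Otherwise let $g$ be a parent of $x$ that is not a parent of $x'$. If $s=2$, take $u=g$. Now let $s\ge3$ and suppose that $x'$ is related to every grandparent of $x$. Two parents of $x$ are then joined through $x'$ by a walk avoiding $x$, which gives a cycle through $x$. Two parents of $g$ are joined through $x'$ by a walk avoiding both $g$ and $x$, which gives a cycle through $g$ that misses $x$. Both cycles have length $O(r)$ and $g$ is adjacent to $x$, a contradiction.
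\end{proof}

An \emph{ascent} from a gate is a path that always moves to a parent.

\begin{lemma}[Most ancestor pairs are clean]\label{lem:clean}
Let $\Gamma$ be untangled, let $x\ne y$ be gates in $V_s$, and let $h=\min\{10,s-1\}$. Among the $k^{2h}$ pairs of ascents of length $h$ from $x$ and $y$, a fraction at most $1/50$ end at distinct gates that are not a clean pair.
\end{lemma}
\begin{proof}
Inputs have degree one, so all pairs of distinct gates in $V_1$ are clean. We may thus assume $h=10$. Call an ascent from $x$, ending at $u$, \emph{bad} if an in-edge of $u$ lies on a cycle, or on a path from $u$ to $y$, of length at most $8r$. Define bad ascents from $y$ symmetrically. Every pair counted in the lemma contains a bad ascent.

Suppose there are seven bad ascents from $x$, and take their union with the witnessing paths and cycles. This graph is connected and has at most one cycle, so $\sum_w(\deg w-2)\le0$. All vertices other than $x,y$ have degree at least two, and
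\[
\deg x+\sum_{w\ne x,y}(\deg w-2)\le3 .
\]
Moving upward one layer at a time shows that the left side bounds the number of distinct endpoints of the ascents. By (U1), at most two ascents share an endpoint, so there are at most six, a contradiction. The required fraction is therefore at most $12k^{-10}<1/50$.
\end{proof}

\section{Reconstruction via lightcone overlaps}\label{sec:algorithm}

\begin{problem}[Layout reconstruction]
Given $k$, $d$, and the lightcone matrix of $\Gamma$, output a flip of $\Gamma$.
\end{problem}

Two gates are \emph{partners} if they have a common child. We detect partners through the \emph{overlap}
\[
\omega(u,v)=k^{s-\bar s}\,|L_{\bar s}(u)\cap L_{\bar s}(v)|,\qquad u,v\in V_s .
\]
We first define an estimate $\hat\omega(u,v)$ that uses only $R$ and the layers $V_0,\dots,V_s$. Put $\hat\omega(u,u)=1$, and assume $u\ne v$.

Suppose $k^s>n^{(1-\varepsilon)/2}$. Let $N(u)$ be the set of outputs reached by every input in $L_0(u)$, and set
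\begin{equation}\label{eq:late}
\hat\omega(u,v)=k^{s-d-1}\,|N(u)\cap N(v)| .
\end{equation}

Suppose instead that $k^s\le n^{(1-\varepsilon)/2}$. For a set $A$ of one or two inputs, let $\rho_\ell(A)=1-|L_\ell(A)|/m$. The known layers determine $\rho_s(A)$, and $R$ determines $\rho_d(A)$. Call a gate $g\in V_\ell$ \emph{typical} if
\[
\zeta(g):=1-|L_0(g)|/n\le e^kp_\ell .
\]
Let $\tilde\rho_\ell(A)$ be the fraction of gates in $V_\ell$ that are typical and outside $L_\ell(A)$. The columns of $R$ determine $\tilde\rho_d(A)$. For a function $F$ of input sets, write
\[
\Delta F=\avg_{a\in L_0(u),\,b\in L_0(v)}\bigl[F(\{a,b\})-F(\{a\})-F(\{b\})\bigr].
\]
With $\gamma=k^{d+1-s}/n$, set
\begin{equation}\label{eq:early}
\hat\omega(u,v)=\frac{\Delta f}{\gamma},\qquad
f(A)=\begin{cases}
\ln\bigl(\rho_d(A)/\rho_s(A)^{k^{d-s}}\bigr)&\text{if }k^s\le n^{\varepsilon/2},\\[3pt]
\tilde\rho_d(A)/\rho_s(A)^{k^{d-s}}-1&\text{otherwise.}
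\end{cases}
\end{equation}
In the second case the noise in one term can exceed the signal. We avoid the logarithm there so that the noise cancels in the average.

These estimates will be accurate for clean pairs. To handle all pairs, we pass to ancestors. For $x\ne y$ in $V_s$ and $h=\min\{10,s-1\}$, list the values $k^h\hat\omega(u,v)$ at the endpoints of all $k^{2h}$ pairs of ascents of length $h$ from $x$ and $y$. The \emph{score} $q(x,y)$ is the $\lceil k^{2h}/20\rceil$-th smallest value in the list.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\texttt{Reconstruct}$(R)$
\begin{enumerate}
\item Form $V_1$ by grouping inputs with equal rows. For $k=2$, split any group of four into two pairs.
\item For $s=1,\dots,d-1$, let $\mathcal A$ be the graph on $V_s$ joining pairs with $q(x,y)\ge0.8/k$.
\begin{itemize}
\item If $k\ge3$, create a child for each $k$-clique of $\mathcal A$ that has an edge in no other $k$-clique.
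\item If $k=2$, first join any two vertices of degree one whose score is at least $0.3$. Then create two children for each isolated edge. Find any spanning $2$-regular subgraph of the rest of $\mathcal A$, and create a child for each of its edges.
\end{itemize}
\item Attach each output to a gate $x\in V_d$ such that $L_0(x)$ is the support of its column, giving $k$ outputs to each gate.
\end{enumerate}
\end{minipage}}
\end{center}
The procedure runs in polynomial time. A spanning $2$-regular subgraph is found by Tutte's reduction to perfect matching~\cite{Tutte}, and the scores are needed only to constant accuracy.

\subsection{Conditions for success}

\begin{definition}\label{def:readable}
Put $\delta=1/(100k)$. An untangled graph is \textbf{readable} if:
\begin{itemize}
\item[(R1)] every clean pair satisfies $|\hat\omega(u,v)-\omega(u,v)|\le\delta k^{-10}$;
\item[(R2)] gates of $V_d$ with equal sets $L_0$ have the same parents, and gates of $V_1$ with equal sets $L_{d+1}$ have the same children.
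\end{itemize}
\end{definition}

A \emph{sink} of a cycle is a vertex whose two edges on the cycle are both in-edges. For $x,y\in V_s$, let $\ell=\min\{s-h+r,d\}$ and $w(x,y)=k^{s-\ell}|L_\ell(x)\cap L_\ell(y)|$.

\begin{lemma}[Scores]\label{lem:scores}
Let $\Gamma$ be readable and let $x\ne y$ be gates in $V_s$, where $s<d$.
\begin{enumerate}
\item[(a)] $q(x,y)\ge w(x,y)-\delta$.
\item[(b)] $q(x,y)\le w(x,y)+\delta$, unless $k=2$ and both in-edges of one of the two gates begin short paths to the other.
\item[(c)] Let $k=2$, and let $x,x'\in V_s$ be distinct sinks of a cycle $Z$ of length at most $2r^2$ that is not a square. If $y$ is a partner of $x$, then $q(x',y)\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For clean endpoints $u,v$, the listed value is within $\delta$ of $k^{s-\ell}|L_\ell(u)\cap L_\ell(v)|$, which is at least $w(x,y)$. For $u=v$ the listed value is at least $1\ge w(x,y)$. Lemma~\ref{lem:clean} now gives (a).

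Part (b) is immediate for $s=1$. Otherwise consider the pairs of ascents whose first edges lie on no short path between $x$ and $y$. Outside the stated exception, (U1) shows that they make up at least $1/9$ of all pairs. Let $u,v$ be the endpoints of such a pair. If $u=v$, or if some $z\in L_\ell(u)\cap L_\ell(v)$ is not a descendant of $x$, then following the first ascent and continuing through $z$ (if $u\ne v$) and $v$ to $y$ gives a walk that never returns to $x$. It contains a short path with the excluded first edge. The same holds with $x,y$ exchanged. Hence $u\ne v$ and $L_\ell(u)\cap L_\ell(v)=L_\ell(x)\cap L_\ell(y)$. Since $1/9-1/50>1/20$, part (b) follows.

For (c), let $H$ be a common child of $x$ and $y$. The edge $xH$ is not on $Z$. Since there is no second cycle nearby, every walk of length $O(r)$ from $x'$ to $y$ crosses this edge downward. The gates $x,x'$ have different parent sets, as otherwise they would lie on a square as well as on $Z$. By Lemma~\ref{lem:private}, at least a quarter of the ascents from $x'$ end at a gate $u$ that is not an ancestor of $x$. Pair such an ascent with any ascent from $y$, ending at $v$. If $u=v$, or if $u,v$ had a common descendant in $V_\ell$, the resulting walk from $x'$ to $y$ could not cross $xH$ downward. Thus $L_\ell(u)\cap L_\ell(v)=\emptyset$ for a quarter of all pairs, which proves (c).
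\end{proof}

\begin{theorem}\label{thm:det}
If every flip of $\Gamma$ is readable, then \textup{\texttt{Reconstruct}} outputs a flip of $\Gamma$.
\end{theorem}
\begin{proof}
In an untangled graph, two gates can have the same parents or the same children only if $k=2$ and they belong to a square. By (R2), Steps 1 and 3 are therefore correct up to flips. Suppose inductively that the first $s$ layers agree with a flip of $\Gamma$. That flip is readable and has matrix $R$, so we may call it $\Gamma$. We show that Step 2 gives the next layer up to flips.

Partners have $w(x,y)\ge(1-k^{-2})/k$ by (U2). For an upper bound, call a common descendant of $x,y$ a \emph{meeting gate} if none of its parents is a common descendant. Each meeting gate in a layer $j\le\ell$ is the lowest vertex of a short path from $x$ to $y$, and contributes at most $k^{s-j}$ to $w(x,y)$. There are at most two of them by (U1). Non-partners thus have $w(x,y)\le2/k^2$.

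\medskip\noindent\emph{The case $k\ge3$.}
These bounds are at least $8/(9k)$ and at most $2/(3k)$, respectively. By Lemma~\ref{lem:scores}, $\mathcal A$ is exactly the partner graph. The parents of a gate $H\in V_{s+1}$ form a $k$-clique. At most one cycle of length at most six passes through $H$, so some parent $x$ has its edge $xH$ on no such cycle. If $y$ is another parent, every common partner of $x,y$ is then a parent of $H$, and $xy$ lies in only one $k$-clique. Conversely, if a $k$-clique is not a parent set, each of its edges also lies in a parent set. So the algorithm selects exactly the parent sets.

\medskip\noindent\emph{The case $k=2$.}
Let $\Pi$ be the $2$-regular multigraph on $V_s$ with one edge for each gate of $V_{s+1}$. An edge of $\mathcal A$ is \emph{false} if it is not in $\Pi$. Since $3/8+\delta<0.4<7/16-\delta$, each difference between $\Pi$ and the initial graph $\mathcal A$ comes with a cycle $Z$ of one of four types.
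\begin{enumerate}
\item[(i)] An edge of $\Pi$ is double. Then $Z$ is a square in layers $s,s+1$.
\item[(ii)] An edge of $\Pi$, with child $H$, is missing. By Lemma~\ref{lem:scores}(a) and (U2), the children of $H$ share a child. Then $Z$ is a four-cycle with top $H$ and bottom in layer $s+3$.
\item[(iii)] A false edge $xy$ has $w(x,y)>3/8$. Then there are two meeting gates in layer $s+2$, and their paths contain a cycle $Z$ through both, lying in layers $s,s+1,s+2$.
\item[(iv)] A false edge is an exception to Lemma~\ref{lem:scores}(b). Then the two short paths contain a cycle $Z$, and one endpoint of the edge is a sink of $Z$.
\end{enumerate}
A cycle has only one type: type (iv) meets layer $s-1$, while the others do not and have different lowest layers. Each $Z$ has length at most $2r^2$ and lies within distance $r^2$ of the gates involved. Since $\Gamma$ is untangled, gates involved with different cycles are not joined by a short path. We can therefore treat the cycles separately.

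The vertices of degree one in $\mathcal A$ are the endpoints of double and missing edges. A cycle of type (ii) accounts for one missing edge, whose score is at least $3/8-\delta$. Pairs involved with different cycles have score at most $\delta$. The additional rule thus restores exactly the missing edges. Afterwards the isolated edges are exactly the double edges. The rest of $\Pi$ is a spanning $2$-regular subgraph of the rest of $\mathcal A$, so the algorithm finds some such subgraph $\Pi'$.

A vertex on no false edge has degree two, so both of its edges are in $\Pi'$. Consequently, \emph{if neither partner of $x$ lies on a false edge, then $\Pi'$ uses no false edge at $x$.} We apply this observation to types (iii) and (iv).

If $Z$ has type (iii) and contains a gate $x\in V_s$, then $x$ is an endpoint of every false edge associated with $Z$. Its partners lie on no false edge, so none of these edges is used. If $Z$ has type (iii) and misses $V_s$, it is a square in layers $s+1,s+2$. Its false edges lie among the four gates feeding the square. Each of these has a partner outside the four, and that partner is on no false edge. So $\Pi'$ restricts to a perfect matching of the four gates, which is a flip of the entering wires.

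If $Z$ has type (iv) and is not a square, let $y$ be a partner of a sink $x\in V_s$. Then $y\notin Z$, since there is no second cycle. A false edge at $y$ would have to end at another sink, which Lemma~\ref{lem:scores}(c) forbids. By the observation, no false edge is used at any sink, and hence none is used. Finally, let $Z$ be a square of type (iv), with lower gates $x,x'$. These have four distinct partners, each with just one neighbor in $\mathcal A$ outside $\{x,x'\}$. Each partner therefore has an edge of $\Pi'$ to $\{x,x'\}$, and these four edges exhaust the degrees of $x$ and $x'$. This is a flip of the leaving wires.

After these flips, every edge of $\Pi'$ is an edge of $\Pi$. As both are $2$-regular, they agree away from the double edges. None of the flips changes the first $s$ layers, which completes the induction.
\end{proof}

\subsection{Scope and limitations}

The algorithm recovers the circuit graph. It does not say which in-edge of a gate carries the same qubit name as which out-edge. Changing that identification composes the gate with a permutation of its qubits, so the distinction is immaterial for a permutation-invariant gate family such as $\mathcal U(2^k)$. A finite gate list without this invariance may require the names as further information. We also do not learn the gate unitaries, about which $R$ is silent.

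\section{Lightcone reconstruction in random layered circuits}\label{sec:random}

\begin{theorem}[Reconstruction threshold]\label{thm:main}
Fix $k\ge2$ and $0<\varepsilon<\frac12$. Draw a circuit of depth $d=d(n)\ge1$ from the single-overlap ensemble, with graph $\Gamma$ and lightcone matrix $R$.
\begin{enumerate}
\item If $k^d\le(\frac12-\varepsilon)n\ln n$, then with high probability \textup{\texttt{Reconstruct}}$(R)$ outputs a flip of $\Gamma$. For $k\ge3$ the output is $\Gamma$ itself. For $k=2$, with high probability there are $n^{O(1)}$ flips, and they can be listed in polynomial time.
\item If $k^d\le(1-\varepsilon)n\ln n$, then with high probability two rows of $R$ are equal exactly when the two inputs enter the same gate or the same square. The analogous statement holds for columns and outputs.
\item If $k^d\ge(1+\varepsilon)n\ln n$, then for any rule that maps $R$ to a partition of the inputs into $k$-sets, the expected number of its blocks that are supports of first-layer gates is $o(n)$.
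\end{enumerate}
\end{theorem}

\begin{corollary}[Learning the layout of a Haar-random circuit]\label{cor:haar}
In the setting of part 1, let the gates be independent Haar-random $k$-qubit unitaries. With high probability, a flip of $\Gamma$ can be learned in polynomial time from nonadaptive queries on computational-basis states of Hamming weight at most one, followed by single-qubit Pauli measurements.
\end{corollary}
\begin{proof}
Let $\mathcal E$ be the channel from input $a$ to output $z$ with all other inputs in $|0\rangle$. If $R_{az}=0$, it is constant. If $R_{az}=1$, then~\cite[Theorem 1.1]{FGZ} states that, with probability at least $1-\eta$, all states $\sigma,\sigma'$ satisfy
\[
\|\mathcal E(\sigma)-\mathcal E(\sigma')\|_F\ge(2^{-d}\eta)^{c_k}\|\sigma-\sigma'\|_F ,
\]
where $c_k$ depends only on $k$. Take $\eta=n^{-3}$ and a union bound over $(a,z)$. Since $d=O(\ln n)$, single-qubit tomography to inverse-polynomial accuracy determines $R$. Now apply Theorem~\ref{thm:main}.
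\end{proof}

To prove parts 1 and 2, name the gates of each layer at random and rename the outputs at random. This does not affect readability. Each simple $k$-regular bipartite graph between consecutive gate layers arises from $(k!)^m$ named partitions, so $\Gamma$ is now uniform among circuit graphs without parallel edges.

We compare it with the \emph{pairing model}, in which the $n$ half-edges leaving each layer are matched to the $n$ half-edges entering the next, uniformly and independently. By the acceptance-probability lemma of~\cite{KW}, each matching has no parallel edges with probability at least a constant $\pi_*>0$. Conditioning on this for all layers gives our distribution, at a cost $\pi_*^{-d}=n^{O(1)}$. Overwhelming probability therefore transfers from the pairing model to the ensemble.

Until Section~\ref{sec:obtain}, we work in the pairing model and assume $k^d\le(1-\varepsilon)n\ln n$. Layers can be exposed in either direction, and each new layer is a uniform partition of $n$ wires into blocks of size $k$. All union bounds have polynomially many terms. When a hypothesis of the next lemma depends only on exposed layers, we apply the lemma on the event that the hypothesis holds.

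\begin{lemma}[Block sums]\label{lem:blocks}
Let $\varphi$ assign a value in $[0,M]$ to each $k$-set of wires, and let $X$ be its sum over the blocks of a uniform partition. With overwhelming probability, $|X-\E X|\lesssim\sqrt{M\,\E X}+M$.
\end{lemma}

\begin{lemma}[Lightcone evolution]\label{lem:evolution}
The following hold with overwhelming probability, in either direction.
\begin{enumerate}
\item[(a)] Let $S$ be a set of gates in the last exposed layer, determined by the exposed layers, and let $S'$ be its lightcone $i$ layers further on. Then $k^i|S|-|S'|\lesssim k^i+k^{2i}|S|^2/n$.
\item[(b)] Let $A$ be one gate, or two gates of one layer if $k^d\le(\frac12-\varepsilon)n\ln n$. Number the gate layers $1,2,\dots$ starting from that of $A$. Let $\rho_j$ be the fraction of layer $j$ outside the lightcone of $A$, and put $\theta_j=\rho_{j+1}/\rho_j^k-1$. Then
\[
\rho_j\ge\tfrac12p_j^{|A|},\qquad
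|\theta_j|\lesssim\frac1n+\frac{k^j}{n}\bigl(np_{j+1}^{|A|}\bigr)^{-1/2},\qquad
\rho_J=(1+o(1))\rho_j^{k^{J-j}}\quad(r\le j\le J).
\]
\end{enumerate}
\end{lemma}

\noindent We call $k^i|S|-|S'|$ the \emph{loss} of $S$. It bounds both the loss of any subset of $S$ and the number of vertices reached from two members of $S$. We also record the conditional mean, written with falling factorials:
\begin{equation}\label{eq:mean}
\E[\rho_{j+1}\mid\text{exposed layers}]=\frac{(n\rho_j)_k}{(n)_k}=\rho_j^k\Bigl(1-O\Bigl(\frac{1-\rho_j}{n\rho_j}\Bigr)\Bigr)\le\rho_j^k .
\end{equation}

\begin{lemma}[Backward lightcones]\label{lem:backward}
With overwhelming probability, the following hold for all gates $u\in V_s$ and $g\in V_\ell$ with $\ell\ge s$.
\begin{enumerate}
\item[(a)] If $k^s\ge n^{\varepsilon/2}$, then $|L_0(u)\setminus L_0(g)|\lesssim1+k^s\zeta(g)$.
\item[(b)] If $\Gamma$ is untangled, $k^sp\ge n^{\varepsilon/3}$, and $g$ is not related to $u$, then $L_0(u)\not\subseteq L_0(g)$.
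\item[(c)] If $\Gamma$ is untangled and $k^s\le\sqrt n$, then $|L_0(u)|\ge k^s/2$. If also $\ell\le s+r$ and $g$ is not related to $u$, then $|L_0(u)\cap L_0(g)|\lesssim k^{s-r}$.
\end{enumerate}
\end{lemma}

\noindent These three lemmas are proved in Appendix~\ref{app}. In the next three subsections we assume $k^d\le(\frac12-\varepsilon)n\ln n$, that is,
\begin{equation}\label{eq:density}
\sqrt n\,p\ge n^{\varepsilon}.
\end{equation}
We show that, with overwhelming probability, $\hat\omega(u,v)=\omega(u,v)+o(1)$ whenever $\Gamma$ is untangled and $u,v\in V_s$ form a clean pair.

\subsection{Early depth}

Let $k^s\le n^{(1-\varepsilon)/2}$. Averages and probabilities over $a,b$ refer to independent uniform inputs $a\in L_0(u)$ and $b\in L_0(v)$. Their lightcones are much larger than those of $u$ and $v$. We first show that the extra parts rarely meet.

\begin{lemma}[New overlap]\label{lem:window}
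With overwhelming probability, in the present setting,
\[
\avg_{a,b}\Bigl[k^{s-\bar s}|L_{\bar s}(a)\cap L_{\bar s}(b)|-|L_s(a)\cap L_s(b)|\Bigr]=\omega(u,v)+o(1).
\]
\end{lemma}
\begin{proof}
Fix $s\le\ell<\bar s$ and expose the first $\ell$ layers. For a $k$-set $B$ of wires leaving $V_\ell$, let $\alpha,\beta\subseteq B$ be the wires reached from $a,b$. Put
\[
c(\alpha,\beta)=\mathbf 1[\alpha\ne\emptyset,\ \beta\ne\emptyset]-|\alpha\cap\beta| .
\]
The sum of $c$ over the blocks of the next layer is
\begin{equation}\label{eq:increment}
|L_{\ell+1}(a)\cap L_{\ell+1}(b)|-k\,|L_\ell(a)\cap L_\ell(b)| .
\end{equation}

Let $\alpha^*\subseteq\alpha$ and $\beta^*\subseteq\beta$ consist of the wires leaving gates related to $u$ and to $v$, respectively. Define
\[
\varphi(B)=\Pr_{a,b}\bigl[\,|\alpha\cup\beta|\ge2\text{ and }(\alpha,\beta)\ne(\alpha^*,\beta^*)\bigr].
\]
Since $c$ vanishes when $|\alpha\cup\beta|\le1$, the average of $|c(\alpha,\beta)-c(\alpha^*,\beta^*)|$ is at most $k\varphi(B)$. Lemma~\ref{lem:backward}(c) gives $\varphi\lesssim k^{-r}$. The inputs $a,b$ reach at most $2k^\ell$ wires, so the block sum of $\varphi$ has mean $O(k^{2\ell}/n)$. By Lemma~\ref{lem:blocks}, this sum is $\lesssim k^{-r}+k^{2\ell}/n\lesssim k^{-r}$.

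Now let $B$ be the in-edges of a gate $H\in V_{\ell+1}$, and let $\alpha^\circ\subseteq\alpha^*$ and $\beta^\circ\subseteq\beta^*$ be the wires reached from $u$ and $v$. We claim $c(\alpha^*,\beta^*)=c(\alpha^\circ,\beta^\circ)$. Both vanish if $\alpha^*$ or $\beta^*$ is empty, so assume neither is. Given a wire in $\alpha^*\setminus\alpha^\circ$, walk up from $u$ to a shared ancestor and down through that wire to $H$. This walk does not revisit $u$. If $H$ descends from $u$, we can return to $u$ from below and obtain a cycle through an in-edge of $u$. If not, we can continue to $v$ without meeting $u$, because $H$ is related to $v$. Both walks have length at most $6r$, contradicting cleanness. So $\alpha^*=\alpha^\circ$, and likewise $\beta^*=\beta^\circ$.

The average of~\eqref{eq:increment} therefore differs from the same expression for $u,v$ by $\lesssim k^{-r}$. Multiply by $k^{s-\ell-1}$, sum over $\ell$, and use $L_s(u)\cap L_s(v)=\emptyset$.
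\end{proof}

To carry this overlap to the outputs, define for $A=\{a\},\{b\},\{a,b\}$
\[
M_\ell(A)=\frac{\rho_\ell(A)^{k^{d-\ell}}}{\rho_s(A)^{k^{d-s}}},\qquad\text{so that}\quad
M_s=1,\quad M_{\ell+1}=M_\ell(1+\theta_\ell)^{K_\ell},\quad K_\ell=k^{d-\ell-1}.
\]
For $\ell\le\bar s$ we have $\ln\rho_\ell(A)=-k|L_\ell(A)|/n+O(k^{2\ell}/n^2)$. Since $k^{s+\bar s}/n=o(1)$, Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:signal}
\Delta\ln M_{\bar s}=\gamma\bigl(\omega(u,v)+o(1)\bigr).
\end{equation}
Lemma~\ref{lem:evolution}(b), applied to the first gates of the inputs in $A$, gives $\theta_\ell=o(1)$ and
\begin{equation}\label{eq:noise}
K_\ell|\theta_\ell|\lesssim\gamma\Bigl(k^{s-\ell}+\frac{k^s}{\sqrt n\,p_{\ell+1}}\Bigr).
\end{equation}
If $k^s\le n^{\varepsilon/2}$, then by~\eqref{eq:density} the sum of~\eqref{eq:noise} over $\bar s\le\ell<d$ is $\lesssim\gamma(k^{-r}+n^{-\varepsilon/2})$, and so is $o(\gamma)$. In this range $f=\ln M_d$, and~\eqref{eq:signal} yields $\hat\omega=\omega+o(1)$.

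\subsection{Intermediate depth}

Let $n^{\varepsilon/2}<k^s\le n^{(1-\varepsilon)/2}$, so that $\gamma\lesssim n^{-\varepsilon/2}$ and $\gamma k^s=k\lambda\lesssim1$. Summing~\eqref{eq:noise} over all layers shows that $M_\ell=1+o(1)$ throughout.

For steps with $k^\ell\le n$, we have $p_{\ell+1}\ge e^{-k}$, and~\eqref{eq:noise} is $\lesssim\gamma(k^{s-\ell}+n^{-\varepsilon/2})$. Hence $|\ln M_{\bar s}|\lesssim\gamma$, which gives $M_{\bar s}-1=\ln M_{\bar s}+o(\gamma)$. The later steps with $k^\ell\le n$ change $M_\ell$ by $o(\gamma)$ in total. If $k^{d-1}\le n$, every gate is typical, so $f=M_d-1$ and we are done by~\eqref{eq:signal}.

In the remaining steps, $k^\ell>n$, so $K_\ell\lesssim1$ and $\gamma\ge k^{-s}$. Here we must use the averaging. Put
\[
\eta=k^{-s}n^{-\varepsilon/3},\qquad\text{and note that}\quad \frac{n^{o(1)}}{np}\le\eta .
\]
Errors that are $\lesssim\eta$ per step sum to $o(\gamma)$. Fix one of the three choices of $A$, and define
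\[
X_\ell=\avg_{a,b}\,M_\ell(A)\frac{\tilde\rho_{\ell+1}(A)}{\rho_\ell(A)^k}.
\]

\begin{lemma}[Averaged noise]\label{lem:averaged}
Let $k^\ell>n$ and $\ell<d$. With overwhelming probability, in the present setting, $V_{\ell+1}$ has $n^{o(1)}$ atypical gates and $|X_\ell-\avg M_\ell|\lesssim\eta$.
\end{lemma}
\begin{proof}
Call two wires leaving a gate layer \emph{close} if the gates they leave are related. Each wire is close to at most $k^{2r+1}$ others. Call a gate \emph{plain} if none of its ancestors within $r$ layers, itself included, has two close in-edges. By Lemma~\ref{lem:blocks}, each layer has $\lesssim k^{2r}$ gates with two close in-edges, and so has $n^{o(1)}$ gates that are not plain. The backward lightcone of a plain gate is a tree for $r$ layers. Lemma~\ref{lem:evolution}(b) then gives $\zeta(g)=(1+o(1))p_{\ell+1}$ for plain $g\in V_{\ell+1}$. Plain gates are thus typical, which proves the first claim.

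Expose the first $\ell$ layers. Call a $k$-set $B$ of wires \emph{ordinary} if a gate with in-edges $B$ would be typical and would obey the bound of Lemma~\ref{lem:backward}(a) for both $u$ and $v$. Set
\[
\varphi_0(B)=\avg_{a,b}\frac{M_\ell(A)\,\mathbf 1[A\text{ reaches no wire of }B]}{m\,\rho_\ell(A)^k},\qquad
\varphi(B)=\varphi_0(B)\,\mathbf 1[B\text{ is ordinary}].
\]
With overwhelming probability every typical gate is ordinary, so $X_\ell$ is the block sum of $\varphi$.

We first compute its conditional mean. We have $\rho_\ell(A)\ge p_{d-1}^2/2\ge p/2$, so by~\eqref{eq:mean} the block sum of $\varphi_0$ has mean $\avg M_\ell+O(1/(np))$. A uniform $k$-subset of the $n\rho_\ell(A)$ wires not reached from $A$ fails to give a plain gate only if it contains two close wires or a wire from a gate that is not plain. This has probability at most $n^{o(1)}/(np)$, so such sets contribute $O(\eta)$ to the mean.

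Next, with overwhelming probability no gate of $V_{\ell+1}$ is plain but not ordinary. By Markov's inequality, with overwhelming probability the conditional expected number of such gates is at most $n^{-2}$. Each contributes $\varphi_0=O(1/(np^2))=O(1)$. The block sum of $\varphi$ therefore has mean $\avg M_\ell+O(\eta)=O(1)$.

It remains to bound $\varphi$. If $B$ is ordinary, then by Lemma~\ref{lem:backward}(c) the fraction of $L_0(u)$ reaching no wire of $B$ is $\lesssim k^{-s}+p_{\ell+1}$, and likewise for $v$. The inputs $a,b$ are independent and $\rho_\ell(A)^k\ge2^{-k}p_{\ell+1}^{|A|}$. Hence
\[
\varphi(B)\lesssim\frac1n\Bigl(1+\frac1{k^sp}\Bigr)^2 .
\]
By Lemma~\ref{lem:blocks} and~\eqref{eq:density}, the deviation from the mean is $\lesssim n^{-1/2}+k^{-s}/(\sqrt n\,p)\lesssim\eta$.
\end{proof}

For $\ell<d-1$ we have $p_{\ell+1}^2\ge p$. So $\theta_\ell^2\lesssim1/(np)$, and restoring the atypical gates changes $X_\ell$ by at most $n^{o(1)}/(np)$. Lemma~\ref{lem:averaged} then gives $|\avg M_\ell\theta_\ell|\lesssim\eta$, and
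\[
|\avg(M_{\ell+1}-M_\ell)|\le K_\ell\,|\avg M_\ell\theta_\ell|+O\bigl(K_\ell^2\max\theta_\ell^2\bigr)\lesssim\eta .
\]
In the last step no expansion is needed, because $X_{d-1}=1+\avg f$. Combining all steps gives $\Delta f=\Delta\ln M_{\bar s}+o(\gamma)$, and~\eqref{eq:signal} yields $\hat\omega=\omega+o(1)$.

\subsection{Late depth}

Let $k^s>n^{(1-\varepsilon)/2}$. By~\eqref{eq:density}, $k^{s-1}p\ge n^{\varepsilon/3}$, so Lemma~\ref{lem:backward}(b) applies to the parents of $u$ and $v$. Put
\[
S=L_{\bar s}\bigl(L_{s-r-1}(\{u,v\})\bigr),\qquad |S|=n^{o(1)}.
\]
The loss of $S$ between layer $\bar s$ and the outputs is zero if $\bar s=d$. Otherwise it is $\lesssim k^{d+1-s-r}$ by Lemma~\ref{lem:evolution}(a). Thus all but $o(k^{d+1-s})$ outputs have at most one ancestor in $S$.

Consider such an output $z\in N(u)\cap N(v)$, with parent $g$. Each parent $u'$ of $u$ has $L_0(u')\subseteq L_0(g)$, so $g$ is related to $u'$. The path from their shared ancestor to $z$ passes through $S$, and hence through the unique ancestor $z'\in S$ of $z$. If $z'$ did not descend from $u$, two parents of $u$ would be joined through $z'$ by a walk avoiding $u$. This would give a cycle of length at most $6r+4$ through an in-edge of $u$, contrary to cleanness. The same argument applies to $v$, so $z'\in L_{\bar s}(u)\cap L_{\bar s}(v)$.

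Conversely, every output descending from this intersection lies in $N(u)\cap N(v)$. Using the loss bound once more,
\[
|N(u)\cap N(v)|=k^{d+1-\bar s}|L_{\bar s}(u)\cap L_{\bar s}(v)|+o(k^{d+1-s}).
\]
By~\eqref{eq:late}, this is $\hat\omega=\omega+o(1)$.

\subsection{Obtaining the theorem}\label{sec:obtain}

We return to the single-overlap ensemble. The last ingredient, also proved in Appendix~\ref{app}, controls its short cycles.

\begin{lemma}[Short cycles]\label{lem:cycles}
If $d=O(\ln n)$, then with high probability all flips of $\Gamma$ are untangled and have the same $O(\ln n)$ squares.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 2.} Suppose $\Gamma$ is untangled and the conclusions of Lemma~\ref{lem:backward} hold. Let $x,x'\in V_d$ have different parent sets, and take the ancestor $u\in V_s$ of $x$ from Lemma~\ref{lem:private}, with $s\ge d-2$. If $k^s\le\sqrt n$, Lemma~\ref{lem:backward}(c) gives $L_0(u)\not\subseteq L_0(x')$. Otherwise $k^sp\ge n^{\varepsilon/3}$: either $k^d\le n$ and $p\ge1/e$, or $k^s\ge n/k^2$ and $p\ge n^{\varepsilon-1}$. Lemma~\ref{lem:backward}(b) then gives the same conclusion. Hence $L_0(x)\ne L_0(x')$. Reversing the layers proves the other half of (R2). Together with Lemma~\ref{lem:cycles}, this gives part 2.

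\emph{Part 1.} The preceding paragraph and the three overlap estimates show that graphs that are untangled but not readable make up a fraction at most $n^{O(1)}e^{-(\ln n)^2}$ of all graphs. Suppose $\Gamma$ satisfies Lemma~\ref{lem:cycles} and has a flip $\Gamma'$ that is not readable. Then $\Gamma'$ is one of these exceptional graphs. Each square can be wired in at most $36$ ways, so $\Gamma$ is one of $36^{O(\ln n)}=n^{O(1)}$ flips of $\Gamma'$. Since the distribution is uniform, this happens with probability $o(1)$. Theorem~\ref{thm:det} completes the proof, and the flips are listed by rewiring the squares of the output.

\emph{Part 3.} We first show that a fixed input reaches every output with high probability. Additional layers preserve this property, so assume that $d$ is the least depth allowed. Let $j$ be the largest integer with $k^j\le0.4\,n\ln n$. With high probability the lightcone of the input is a tree for $r$ layers, since the expected number of collisions is $n^{-1+o(1)}$. Lemma~\ref{lem:evolution}(b), applied to the first $j$ layers, then gives $\rho_j\le2p_j$.

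By~\eqref{eq:mean}, the conditional mean of $\rho_{i+1}$ in the ensemble is at most $\rho_i^k/\pi_*$. Put $J=\min\{d,j+3\}$. At most three applications of Markov's inequality give $\rho_J\lesssim p_J$ with high probability. Since $k^{j+3}>1.6\,n\ln n$, we have $p_J\le n^{-1-\varepsilon}$, which forces $\rho_J=0$.

The ensemble is invariant under reversing the layers, so the same holds for a fixed column. Let $W$ be the set of qubits whose row and column both consist of ones. Then $\E|W|=n-o(n)$. Permuting qubit names within $W$ preserves both $R$ and the probability of each layout. Given $R$, a fixed $k$-subset of $W$ is therefore a first-layer support with probability at most $m/\binom{|W|}k$, which is $O(1/n)$ when $|W|\ge n/2$. At most $n-|W|$ proposed blocks are not contained in $W$. The expected number of correct blocks is thus $o(n)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

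For random all-to-all circuits, the pattern of input--output influence determines the circuit graph, up to flips and in polynomial time, until shortly before the lightcones saturate. In particular this holds at every depth $d\le t(n,k)-2$. At such depths, keeping the layout secret adds little protection against an observer who can test influence. This complements the use of lightcone saturation as evidence of security in~\cite{Niroula}, although we give no attack in their classical-shadow model. Only Corollary~\ref{cor:haar} involves quantum mechanics, and Theorem~\ref{thm:main} applies to any operations whose influence can be detected.

Our results leave the interior of the circuit undetermined when $k^d=cn\ln n$ with $\frac12\le c\le1$. For $\frac12<c<1$ the outer layers are still visible, but two typical rows should have no common zero, which removes the correlation we use. It would be interesting to know whether reconstruction in this range is impossible, computationally hard, or open to a different algorithm. Other natural problems are to recover the qubit names of internal wires, to tolerate errors in $R$, and to treat circuits without a layer structure.

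\begin{thebibliography}{99}
\bibitem{ABGM} S. Arora, A. Bhaskara, R. Ge, and T. Ma. Provable bounds for learning some deep representations. ICML, 2014. arXiv:1310.6343.
\bibitem{AB} R. Arratia and P. Baxendale. Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. \emph{Probability Theory and Related Fields} 162, 2015.
\bibitem{AHS} S. Arunachalam, Q. Huang, and M. Sinha. Learning random quantum circuits and the emergence of pseudorandomness. arXiv:2609.39821, 2026.
\bibitem{Bordenave} C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. \emph{Annales scientifiques de l'\'Ecole normale sup\'erieure} 53, 2020.
\bibitem{CSTZ} S. Chen, Z. Song, R. Tao, and R. Zhang. Symmetric sparse Boolean matrix factorization and applications. ITCS, 2022. arXiv:2102.01570.
\bibitem{FGZ} B. Fefferman, S. Ghosh, and W. Zhan. Anti-concentration for the unitary Haar measure and applications to random quantum circuits. arXiv:2407.19561, 2024.
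\bibitem{FJK} P. Fenner, M. Johnson, and M. Kambites. NP-completeness in the gossip monoid. \emph{International Journal of Algebra and Computation} 28, 2018.
\bibitem{GG} S. Ghosh and L. Goldstein. Concentration of measures via size-biased couplings. \emph{Probability Theory and Related Fields} 149, 2011.
\bibitem{Huang} H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau, and J. R. McClean. Learning shallow quantum circuits. STOC, 2024.
\bibitem{KW} S. Kordonowy and J. Watkins. Proper learning of shallow all-to-all quantum circuits. arXiv:2608.20162, 2026.
\bibitem{NP} B. Neyshabur and R. Panigrahy. Sparse matrix factorization. arXiv:1311.3315, 2013.
\bibitem{Niroula} P. Niroula et al. Digital signatures with classical shadows on near-term quantum computers. arXiv:2602.04859, 2026.
\bibitem{Tutte} W. T. Tutte. A short proof of the factor theorem for finite graphs. \emph{Canadian Journal of Mathematics} 6, 1954.
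\end{thebibliography}

\appendix
\section{Proofs of the probabilistic lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
We use the bounded size-bias coupling argument of~\cite{GG,AB}. Assume $\mu=\E X>0$. Choose a $k$-set $B$ with probability proportional to $\varphi(B)$, independently of the partition, and choose a uniform block $B'$ of the partition. Exchange $B\setminus B'$ with $B'\setminus B$ by a bijection depending only on $B,B'$. The new partition is uniform among those containing $B$. Its block sum $X^*$ therefore satisfies $\E[XF(X)]=\mu\,\E F(X^*)$ for every function $F$.

At most $k+1$ blocks change, so $X^*\le X+c$ with $c=(k+1)M$. The function $\psi(\theta)=\ln\E e^{\theta X}$ thus has $\psi'(\theta)\le\mu e^{c\theta}$ for $\theta\ge0$, and the reverse inequality for $\theta\le0$. Integration gives $\psi(\theta)\le(\mu/c)(e^{c\theta}-1)$ for all real $\theta$. The Chernoff bounds for a Poisson variable now give $|X-\mu|=O(\sqrt{c\mu\tau}+c\tau)$, except with probability $2e^{-\tau}$. Take $\tau=(\ln n)^2$.
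\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evolution}]
Let $W$ be the $k|S|$ wires leading from $S$ to the next layer. The one-layer loss of $S$ is the block sum of $\max\{|B\cap W|-1,0\}$. Its mean is at most $\binom{|W|}2\frac{k-1}{n-1}=O(|S|^2/n)$. By Lemma~\ref{lem:blocks}, it deviates from its mean by $\lesssim1+|S|/\sqrt n$, and so is $\lesssim1+|S|^2/n$. A step to the inputs or outputs has no loss. The loss over $i$ layers is therefore
\[
\lesssim\sum_{j<i}k^{i-j}\bigl(1+k^{2j}|S|^2/n\bigr),
\]
which proves (a).

For (b), put $\sigma_j=1-\rho_j\le|A|k^j/n$. If $\sigma_j\le\frac12$, the deviation bound above shows that $\rho_{j+1}$ differs from its mean by $\lesssim1/n+\sigma_j/\sqrt n$. If $\sigma_j>\frac12$, apply Lemma~\ref{lem:blocks} to the indicator that a block misses the lightcone. Together with~\eqref{eq:mean}, both cases give
\[
|\theta_j|\lesssim\frac1n+\frac{\sigma_j}{\sqrt{n\rho_j^k}}\qquad\text{whenever }n\rho_j^k\ge1 .
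\]
Our hypotheses ensure $np^{|A|}\ge n^\varepsilon$. So the claimed lower bound on $\rho_j$ implies the claimed bound on $\theta_j$. That lower bound is trivial for $j\le r$. If it holds in all layers before $J$, then for $r\le j\le J$,
\[
\bigl|\ln\rho_J-k^{J-j}\ln\rho_j\bigr|\le\sum_{i=j}^{J-1}k^{J-1-i}\,|\ln(1+\theta_i)|\lesssim k^{-r}+n^{-\varepsilon/2}.
\]
This is the third assertion. Taking $j=r$ and using $\rho_r\ge1-|A|k^r/n$ gives $\rho_J\ge(1-o(1))p_J^{|A|}$, which continues the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:backward}]
Expose the layers backward from $g$. For $1\le j\le s$, put
\[
Y_j=V_j\setminus L_j(g),\qquad S_j=L_j(u)\cap Y_j,\qquad \zeta_j=|Y_j|/m,\qquad x_j=|S_j|/|Y_j| .
\]
Then $\zeta_1=\zeta(g)$ and $|L_0(u)\setminus L_0(g)|=k|S_1|$. A gate lies in $Y_j$ when all its children lie in $Y_{j+1}$. It lies in $S_j$ when, in addition, some child lies in $S_{j+1}$. Both counts are block sums of indicators. The ratio of their conditional means is the probability that a uniform $k$-set of wires entering $Y_{j+1}$ contains a wire entering $S_{j+1}$. Hence
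\begin{equation}\label{eq:ratio}
1-(1-x_{j+1})^k\le\frac{\E|S_j|}{\E|Y_j|}\le kx_{j+1}.
\end{equation}
By Lemma~\ref{lem:evolution}(b) and~\eqref{eq:mean}, $\E|Y_j|=\Omega\bigl(m\exp(-\lambda k^{1-j})\bigr)=\Omega(n^\varepsilon)$. Put $\xi=(\ln n)^{-2}$. Lemma~\ref{lem:blocks} gives $|Y_j|=(1\pm\xi)\E|Y_j|$.

(a) Lemma~\ref{lem:blocks} and the arithmetic--geometric mean inequality give $|S_j|\le(1+\xi)\E|S_j|+(\ln n)^{O(1)}$. Thus
\[
x_j\le(1+3\xi)kx_{j+1}+(\ln n)^{O(1)}/|Y_j| .
\]
Since $|S_s|\le1$ and $(1+3\xi)^d=O(1)$, iteration yields $|S_1|\lesssim\sum_{j=1}^sk^{j-1}\zeta_1/\zeta_j$. We have $\zeta_j\ge\frac12\zeta_1^{k^{1-j}}$. This is trivial within $r$ layers of $g$, and follows from Lemma~\ref{lem:evolution}(b) otherwise. Each summand is therefore at most twice $k^{j-1}\zeta_1^{1-k^{1-j}}$. This expression is log-convex in $j$, so it is largest at an endpoint. It equals $1$ at $j=1$. At $j=s$ it is $O(k^s\zeta_1)$, because $k^{1-s}\ln(1/\zeta_1)=o(1)$.

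(b) Here $s>r+1$. Since $g$ is not related to $u$, (U2) gives $|S_{s-r}|\ge\frac34k^r$. For a suitable constant $C$, we show by downward induction that
\[
x_j\ge\tfrac34(1-C\xi)^{s-r-j}\min\{k^{s-j}/m,\ \xi\},\qquad 1\le j\le s-r .
\]
Note that $(1-C\xi)^d=1-o(1)$ and $1-(1-x)^k\ge k(1-k\xi)\min\{x,\xi\}$. The bound at $j+1$ and~\eqref{eq:ratio} give
\[
\E|S_j|=\Omega\bigl(\min\{k^{s-j},\xi m\}\exp(-\lambda k^{1-j})\bigr).
\]
The function $k^{s-j}\exp(-\lambda k^{1-j})$ is log-concave in $j$. It is at least $n^{\varepsilon/3}/k$ at $j=1$ and equals $(1-o(1))k^r$ at $j=s-r$. Also $\xi mp\ge k^r$. Hence $\E|S_j|=\Omega(k^r)$, and Lemma~\ref{lem:blocks} gives $|S_j|\ge(1-\xi)\E|S_j|$. With~\eqref{eq:ratio}, this proves the bound at $j$. In particular $S_1\ne\emptyset$.

(c) Let $s_0=\max\{1,s-r\}$. By (U2), $|L_{s_0}(u)|\ge\frac34k^{s-s_0}$. If $g$ is not related to $u$, then $L_{s_0}(u)$ and $L_{s_0}(g)$ are disjoint. For $s_0=1$ both claims follow at once. Otherwise apply Lemma~\ref{lem:evolution}(a) to $L_{s_0}(u)$ and to $L_{s_0}(\{u,g\})$, each of size at most $2k^{2r}$. Their losses on the way to the inputs are $\lesssim k^{s-r}$, which proves both claims.
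\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
Explore the ball of radius $5r^3$ around a gate in the pairing model. It has $n^{o(1)}$ edges, and each revealed edge closes a cycle with conditional probability $n^{-1+o(1)}$. So the ball contains two cycles with probability $n^{-2+o(1)}$. Only $O(r^3)$ of the independent matchings are involved, so excluding parallel edges costs a factor $n^{o(1)}$. By a union bound, with high probability every connected subgraph of $\Gamma$ with at most $5r^3$ edges has at most one cycle. This proves the lemma for $k\ge3$.

For $k=2$, the squares are then disjoint and far apart. Suppose a flip of $\Gamma$ has a connected subgraph with at most $r^3$ edges and two cycles, counting parallel edges as a cycle. Add every original square that it touches, and undo the flips. The result is connected, has at most $5r^3$ edges, and has more edges than vertices, which is a contradiction. A parallel edge or a new square would touch an original square, and is excluded in the same way.

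Finally, the numbers of squares between different pairs of consecutive layers are independent. Squares between the same two layers are vertex-disjoint. There are $O(n^4)$ candidates, and any one or two of them occur with probability $O(n^{-4})$ or $O(n^{-8})$, respectively. Each count thus has a bounded second moment. Chebyshev's inequality bounds the total by $O(\ln n)$ with high probability.
\end{proof}

\end{document}
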